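\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:}\ }{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\MST}{\mathit{MST}}
\newcommand{\TSP}{\mathit{TSP}}

\title{Optimal Random Matchings, Tours, and Spanning Trees\\ in General Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, the expected weights of the minimum matching, minimum spanning tree, traveling salesman tour and bichromatic minimum spanning tree for i.i.d.\ samples of size $n\ge2$ from any distribution on a Polish metric space ($n$ is even for the matching). This extends bounds known for uniform points in balanced hierarchically separated trees. The four expectations remain comparable when distances are raised to a fixed power, and the bichromatic tour is then comparable to the bichromatic matching. The main step shows that, for even $n$ and any symmetric nonnegative cost function, the expected spanning tree cost is at most $7$ times the expected matching cost. For uniform points in balanced hierarchically separated trees we also find the order of the $p$-th central moment of the matching cost for every $p\ge2$.
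\end{abstract}

\section{Introduction}

The probability theory of combinatorial optimization asks how the cost of an optimal matching, tour or spanning tree grows with the size of a random point set. In the Euclidean cube the three costs have the same order; see Steele~\cite{Steele} and Yukich~\cite{Yukich}. Bichromatic problems can cost more, as Ajtai, Koml\'os and Tusn\'ady~\cite{AKT} showed for matchings in the square. Here we ask: {\em which of these relations hold whatever the space and the distribution?}

Csaba, Plick and Shokoufandeh~\cite{CPS}, continuing the work of~\cite{ACS} on bichromatic matching, studied these problems on Bartal's hierarchically separated trees~\cite{Bartal}. The balanced HST $H(b,\delta,\lambda)$ is the complete $b$-ary tree of depth $\delta$ in which the edges between levels $k-1$ and $k$ have weight $\lambda^k$, where $0<\lambda<1$. Their main result is the following.

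\begin{theorem}[\cite{CPS}]\label{old}
Choose the points uniformly from the leaves of $H(b,\delta,\lambda)$, and let $h=\min(\delta,\log_b n)$. For fixed $b$ and $\lambda$, the minimum matching, spanning tree, tour and bichromatic spanning tree have expected cost $\Theta(\sum_{k=1}^h(b\lambda)^k)$. The bichromatic tour, like the bichromatic matching, has expected cost $\Theta(\sqrt n\sum_{k=1}^h(\sqrt b\lambda)^k)$.
\end{theorem}

They proposed extending this to more general metric spaces. Tree embeddings~\cite{Bartal,FRT} lose a logarithmic factor, and the trees they produce need not be balanced. We obtain the extension with only a constant loss. Write $M$, $\MST$, $\TSP$ for the monochromatic costs and $M'$, $\MST'$, $\TSP'$ for the bichromatic ones.

\begin{theorem}\label{main}
Let $\mu$ be a probability measure on a Polish metric space $(\Omega,d)$. Draw all points independently from $\mu$, with $n\ge2$ points of each color, and let the edge $xy$ cost $d(x,y)^\alpha$, where $\alpha\ge1$. Put $\tau=\E\MST$. Then
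\begin{itemize}
\item[(a)] $\tau/7\le\E M\le3^{\alpha-1}\tau$ if $n$ is even;
\item[(b)] $\tau\le\E\TSP\le2\cdot3^{\alpha-1}\tau$;
\item[(c)] $2^{-\alpha}\tau\le\E\MST'\le7\cdot2^{\alpha-1}\tau$;
\item[(d)] $2\,\E M'\le\E\TSP'\le18\cdot12^{\alpha-1}\,\E M'$;
\item[(e)] if $\alpha=1$, then $\Phi/3\le\tau\le2\Phi$, where
\[
\Phi=\inf\Big\{\MST(A)+n\int d(x,A)\,d\mu(x):\ A\subset\Omega\text{ finite and nonempty}\Big\}.
\]
\end{itemize}
\end{theorem}

For $\alpha=1$, on any finite weighted tree with any distribution, this gives explicit sums for all six problems (Theorem~\ref{trees}). They contain Theorem~\ref{old}, and their constants do not depend on $b$ or $\lambda$.

The main new ingredient is the lower bound in (a). It has no deterministic counterpart, since a point set made of coincident pairs has $M=0$. We prove it for every symmetric nonnegative cost function, with no triangle inequality. It follows from a fact about random graphs: the expected number of components of size $k$ is log-convex in $k$ up to a constant factor (Theorem~\ref{sizes}). Odd components are therefore always frequent, and each of them forces a long matching edge.

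The other parts build on earlier ideas. Part (e) adapts the sampling analysis of Gupta, Kumar and Roughgarden~\cite{GKR}; see also~\cite{ST}. Part (b) is the tour construction of Andreae and Bandelt~\cite{AB}. The upper bound in (c) uses a construction of Correddu and Trevisan~\cite{CT}, and the one in (d) uses a standard way of combining a tour with a matching~\cite{DMT}. The closest result to (a) that we know is due to Fakcharoenphol, Manurangsi and Vajanopath~\cite{FMV}. They bound the minimum spanning tree of a finite metric space by the expected cost of matching its points to random requests. That is a bichromatic problem, in which any imbalance is costly, whereas a monochromatic matching is forced across a cut only by parity.

We also sharpen the concentration results of~\cite{CPS}. For $\alpha=1$ we bound the central moments of $M$ and $\TSP$ by the edge lengths of the minimum spanning tree, for any $\mu$ with a finite first moment (Theorem~\ref{conc}). For matchings on balanced HSTs the bound has the right order (Theorem~\ref{hstconc}). In particular, for fixed $b,\lambda$ and even $n$, the variance of $M$ is $\Theta(\sum_k(b\lambda^2)^k)$, summed over $1\le k\le\min(\delta,\lceil\log_bn\rceil)$.

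Section~\ref{defs} fixes the notation. Sections~\ref{sec:match} to~\ref{sec:bitsp} prove Theorem~\ref{main}, one problem at a time, and Section~\ref{sec:trees} applies it to trees. Section~\ref{sec:conc} treats concentration, and Section~\ref{sec:end} lists some remaining questions.

\section{Definitions of problems}\label{defs}

Let $(\Omega,d)$ be a complete separable metric space with a Borel probability measure $\mu$. We write $X$, $R$ and $B$ for independent samples, each made of $n\ge2$ independent points with law $\mu$. Points are distinguished by their indices and may coincide. Unless stated otherwise, the edge $xy$ has length $d(x,y)$ and cost $d(x,y)^\alpha$ with $\alpha\ge1$. Smaller positive powers are covered by the case $\alpha=1$, since they are metrics themselves. Expected costs may be infinite.

\medskip\noindent{\bf Monochromatic problems:} $M$, $\MST$ and $\TSP$ are the least costs of a perfect matching, a spanning tree and a Hamiltonian cycle in the complete graph on $X$. A tour of two points uses their edge twice, and a tour of one point is free.

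\medskip\noindent{\bf Bichromatic problems:} $M'$, $\MST'$ and $\TSP'$ are the same minima in the complete bipartite graph between the red points $R$ and the blue points $B$.

\medskip
Whenever $M$ appears, $n$ is even. This restriction is needed: if $n$ is odd and one point may be left out, the matching cost on a two-point space is always zero.

In a connected graph with nonnegative costs, let $\kappa(r)$ be the number of components formed by the edges of cost at most $r$. Every spanning tree has at least $\kappa(r)-1$ edges of cost greater than $r$. By Kruskal's algorithm a minimum spanning tree has exactly that many. Thus its sorted edge costs are termwise at most those of any other spanning tree, and, as in~\cite{AvB}, its cost is
\begin{equation}\label{kruskal}
\int_0^\infty(\kappa(r)-1)\,dr.
\end{equation}

\begin{lemma}\label{nn}
We have $n\,\E\int d(x,X)^\alpha\,d\mu(x)\le2\tau$.
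\end{lemma}

\begin{proof}
Removing $X_i$ from $X$ can only increase $d(x,X)$, and $X_i$ can then play the role of $x$. So the left side is at most $\E\sum_i\min_{j\ne i}d(X_i,X_j)^\alpha$. Bound the $i$-th term by the cost of a minimum spanning tree edge at $X_i$. Each edge is used at most twice.
\end{proof}

\section{Monochromatic matching}\label{sec:match}

The metric plays no role in this section. Let $W:\Omega^2\to[0,1]$ be symmetric and measurable. Let $G$ be the random graph on $[n]=\{1,\dots,n\}$ in which, given $X$, the edges $ij$ appear independently with probabilities $W(X_i,X_j)$. Let $N_k$ be the expected number of components of $G$ with exactly $k$ vertices.

A {\em layering} is a sequence $D=(D_0,\dots,D_s)$, $s\ge0$, of disjoint nonempty subsets of $[n]$ with $|D_0|=1$. We also write $D$ for the union of the layers, and $|D|$ for its size. We say that $D$ {\em occurs} if $D$ is a component of $G$ and each $D_i$ is the set of vertices at graph distance $i$ from $D_0$. Let $P(D)$ be the probability of this event. Each vertex of a component starts exactly one occurring layering, so
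\begin{equation}\label{rooted}
\sum_{|D|=k}P(D)=kN_k.
\end{equation}

We will vary the size of the last layer while keeping the other layers fixed. Write $(D,A)$ for $D$ followed by the layer $A$, with $(D,\emptyset)=D$, and put
\[
f_D(j)=\sum_{A\subset[n]\setminus D,\ |A|=j}P\big((D,A)\big).
\]

\begin{lemma}\label{convex}
Let $m=n-|D|$ and $1\le j\le m-1$. Then
\[
f_D(j)^2\le\Big(1+\frac1j\Big)\Big(1+\frac1{m-j}\Big)f_D(j-1)\,f_D(j+1).
\]
\end{lemma}

\begin{proof}
The layering $(D,A)$ occurs exactly when three conditions hold:
\begin{itemize}
\item $D$ occurs in the subgraph induced on $D$ (call this event $\mathcal E$);
\item every vertex of $A$ has a neighbor in $D_s$ and none in $D\setminus D_s$;
\item no vertex outside $D\cup A$ has a neighbor in $D\cup A$.
\end{itemize}
There is no condition on the edges inside $A$, or inside the complement of $D\cup A$. Put $\overline W=1-W$ and
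\[
\varphi(y)=\Big(1-\prod_{u\in D_s}\overline W(y,X_u)\Big)\prod_{u\in D\setminus D_s}\overline W(y,X_u),
\qquad
\psi(z)=\prod_{u\in D}\overline W(z,X_u).
\]
With fresh independent points $Y_i,Z_l$ of law $\mu$, define
\[
H_{a,a'}=\mathbf 1_{\mathcal E}\prod_{i\le a}\varphi(Y_i)\prod_{l\le a'}\psi(Z_l)\prod_{i\le a,\ l\le a'}\overline W(Y_i,Z_l).
\]
Then $f_D(a)=\binom ma t_a$ for $0\le a\le m$, where $t_a=\E H_{a,m-a}$.

Let $H=H_{j-1,m-j-1}$, and put
\[
I_1=\int\varphi(y)\prod_{l\le m-j-1}\overline W(y,Z_l)\,d\mu(y),
\qquad
I_2=\int\psi(z)\prod_{i\le j-1}\overline W(Y_i,z)\,d\mu(z).
\]
Integrating out two extra $Y$-points gives $t_{j+1}=\E[HI_1^2]$. Integrating out two extra $Z$-points gives $t_{j-1}=\E[HI_2^2]$. In $t_j$ there is one extra point of each kind, and dropping the factor $\overline W\le1$ between them gives $t_j\le\E[HI_1I_2]$. By the Cauchy--Schwarz inequality, $t_j^2\le t_{j-1}t_{j+1}$. It remains to use
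\begin{equation}\label{binom}
\binom mj^2=\Big(1+\frac1j\Big)\Big(1+\frac1{m-j}\Big)\binom m{j-1}\binom m{j+1}.
\end{equation}
\end{proof}

\begin{theorem}\label{sizes}
For every $\mu$ and $W$, and for $2\le k\le n-1$,
\[
N_k^2\le4\Big(1+\frac1{n-k}\Big)N_{k-1}N_{k+1}.
\]
\end{theorem}

\begin{proof}
In the sums below, $D$ ranges over the layerings with $|D|\le k-1$, and $j=k-|D|$. Thus $j\ge1$ and $m-j=n-k\ge1$. A layering of size at least $2$ has a unique representation $(D,A)$ with $A\ne\emptyset$. So \eqref{rooted} gives
\[
\sum_Df_D(j)=kN_k,\qquad
\sum_Df_D(j+1)\le(k+1)N_{k+1},\qquad
\sum_Df_D(j-1)\le2(k-1)N_{k-1}.
\]
In the last sum, the terms with $j=1$ add up to $(k-1)N_{k-1}$, and those with $j\ge2$ add up to at most the same amount. Lemma~\ref{convex} and the Cauchy--Schwarz inequality now yield
\[
k^2N_k^2\le2\Big(1+\frac1{n-k}\Big)\cdot2(k^2-1)N_{k-1}N_{k+1}.
\]
\end{proof}

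\begin{corollary}\label{odd}
Let $n$ be even. If $G$ has $\kappa$ components, of which $\kappa_{\rm odd}$ have odd size, then
\[
\E(\kappa-1)\le(1+\sqrt6)\,\E\kappa_{\rm odd}.
\]
\end{corollary}

\begin{proof}
For even $k$ with $2\le k\le n-2$, Theorem~\ref{sizes} gives
$N_k\le\sqrt{6N_{k-1}N_{k+1}}\le\frac{\sqrt6}2(N_{k-1}+N_{k+1})$.
These terms add up to at most $\sqrt6\,\E\kappa_{\rm odd}$. Finally, $\E(\kappa-1)\le\sum_{k<n}N_k$.
\end{proof}

We can now prove the lower bound in Theorem~\ref{main}(a), in a form that also allows independent noise on the edges.

\begin{theorem}\label{matching}
Let $n$ be even. Let the edge $ij$ cost $c(X_i,X_j,\xi_{ij})$, where $c\ge0$ is measurable and symmetric in its first two arguments, and the $\xi_{ij}$, $i<j$, are i.i.d.\ and independent of $X$. Then
\[
\E\MST\le(2+2\sqrt6)\,\E M\le7\,\E M.
\]
\end{theorem}

\begin{proof}
The edges of cost at most $r$ form a graph of the type above, with $W(x,y)=\PP(c(x,y,\xi_{12})\le r)$. Every odd component is left by an edge of the optimal matching. Such an edge costs more than $r$ and meets two components. So the matching has at least $\kappa_{\rm odd}(r)/2$ edges of cost greater than $r$, and $M\ge\frac12\int_0^\infty\kappa_{\rm odd}(r)\,dr$. (This is the usual moat bound; see~\cite{JP}.) Take expectations, and apply Corollary~\ref{odd} and \eqref{kruskal}.
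\end{proof}

\begin{remark}\rm
The constant cannot be less than $4$. For the uniform law on $q\ge2$ points at mutual distance $1$, we have $\E\MST\to q-1$ and $\E M\to q/4$ as $n\to\infty$ through even values.

No reverse inequality holds for general costs. Let an edge be free if it has an endpoint at a given atom of mass $1/4$, and let it cost $1$ otherwise. Then $\E\MST\to0$, while $\E M$ grows linearly.
\end{remark}

\section{Monochromatic TSP and MST}\label{sec:tsp}

We recall the short proof of the following bound.

\begin{lemma}[cf.~\cite{AB}]\label{cube}
Every point set satisfies $\MST\le\TSP\le2\cdot3^{\alpha-1}\MST$.
\end{lemma}

\begin{proof}
A tour contains a spanning tree, which gives the first inequality. For the second, root a minimum spanning tree and walk around it in depth-first order. List a vertex of even depth at its first visit, and a vertex of odd depth at its last visit.

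Whenever the walk arrives at a vertex of odd depth, it either lists that vertex or lists a child one step later. Depths alternate in parity, so cyclically consecutive listed vertices are at most three steps apart. By convexity, the edge between them costs at most $3^{\alpha-1}$ times the total cost of those steps. The walk uses each tree edge twice.
\end{proof}

This proves Theorem~\ref{main}(b). For even $n$ a tour splits into two perfect matchings, so $M\le\TSP/2$. Together with Theorem~\ref{matching} this proves (a). The next statement is (e).

\begin{theorem}
If $\alpha=1$, then $\Phi/3\le\tau\le2\Phi$.
\end{theorem}

\begin{proof}
Given $A$, attach each $X_i$ to its nearest point in a minimum spanning tree of $A$. Doubling this tree and taking shortcuts shows that
$\MST(X)\le\TSP(X)\le2\MST(A)+2\sum_id(X_i,A)$.
Hence $\tau\le2\Phi$.

Conversely, the choice $A=X$ gives $\Phi\le\MST(X)+n\int d(x,X)\,d\mu(x)$. By Lemma~\ref{nn}, the right side has expectation at most $3\tau$.
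\end{proof}

\section{Bichromatic MST}\label{sec:bimst}

Let $\kappa_R(s)$ be the number of components of $R$ when points at distance at most $s$ are joined. A change of variables in \eqref{kruskal} gives
\begin{equation}\label{scale}
\int_0^\infty(\kappa_R(2s)-1)\,\alpha s^{\alpha-1}\,ds=2^{-\alpha}\MST(R).
\end{equation}

\begin{theorem}
We have $2^{-\alpha}\tau\le\E\MST'\le7\cdot2^{\alpha-1}\tau$.
\end{theorem}

\begin{proof}
Two red points connected by red--blue edges of length at most $s$ are also connected by red--red edges of length at most $2s$. So the red--blue edges of length at most $s$ form at least $\kappa_R(2s)$ components. The lower bound follows from \eqref{kruskal} and \eqref{scale}.

For the upper bound we follow~\cite[Lemma 2.5]{CT}. Join every point to its nearest point of the other color. Root a minimum spanning tree of $R$. For each non-root $x\in R$ with parent $x'$, join $x'$ to the blue point nearest to $x$; this edge costs at most $2^{\alpha-1}(d(x,x')^\alpha+d(x,B)^\alpha)$. The resulting bichromatic graph is connected, so
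\[
\MST'\le2^{\alpha-1}\MST(R)+(1+2^{\alpha-1})\sum_{x\in R}d(x,B)^\alpha+\sum_{y\in B}d(y,R)^\alpha.
\]
Each sum has expectation at most $2\tau$ by Lemma~\ref{nn}. Thus $\E\MST'\le(3\cdot2^{\alpha-1}+4)\tau\le7\cdot2^{\alpha-1}\tau$.
\end{proof}

\section{Bichromatic TSP}\label{sec:bitsp}

We first need a two-sample analogue, for all powers, of the bound in~\cite{FMV}.

\begin{lemma}\label{bimatch}
We have $\tau\le2^{\alpha+2}\,\E M'$.
\end{lemma}

\begin{proof}
Fix $R$ and $s$ with $\kappa_R(2s)\ge2$. For each of the $\kappa_R(2s)$ components $C$, let $U_C=\{y:d(y,C)\le s\}$. These sets are disjoint.

The number of blue points in $U_C$ is binomial. By \eqref{binom}, binomial probabilities satisfy $p_k\le2\sqrt{p_{k-1}p_{k+1}}\le p_{k-1}+p_{k+1}$ for $1\le k\le n-1$, and so $p_k\le1/2$. Thus, with probability at least $1/2$, the number of blue points in $U_C$ differs from $|C|$.

When it does, some matching edge longer than $s$ has its red end in $C$ or its blue end in $U_C$. An edge is counted for at most two components. Given $R$, the expected number of matching edges longer than $s$ is therefore at least $(\kappa_R(2s)-1)/4$. This bound is trivial when $\kappa_R(2s)=1$. Now integrate and use \eqref{scale}.
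\end{proof}

\begin{theorem}
We have $2\,\E M'\le\E\TSP'\le18\cdot12^{\alpha-1}\,\E M'$.
\end{theorem}

\begin{proof}
An alternating tour splits into two bichromatic perfect matchings, which gives the lower bound. For the upper bound, follow an optimal tour of $R$, and after each red point visit its partner in an optimal matching. This shows that $\TSP'\le M'+2^{\alpha-1}(M'+\TSP(R))$. By Lemmas~\ref{cube} and~\ref{bimatch}, the right side has expectation at most $(1+2^{\alpha-1}+16\cdot12^{\alpha-1})\,\E M'$.
\end{proof}

The proof of Theorem~\ref{main} is complete.

\section{Weighted trees}\label{sec:trees}

From now on $\alpha=1$. Let $\Omega$ be the vertex set of a finite tree with edge weights $w_e>0$, and let $\mu$ be any law on $\Omega$. Deleting an edge $e$ leaves two sides. Choose one of mass $\mu_e\le1/2$, call it the {\em light side}, and let $X(e)$ be the number of points of $X$ on it. We use the well-known identities
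\begin{equation}\label{cuts}
M=\sum_{X(e)\text{ odd}}w_e,\qquad
\TSP=2\sum_{0<X(e)<n}w_e,\qquad
M'=\sum_ew_e|R(e)-B(e)|.
\end{equation}
Every solution crosses each edge at least the stated number of times. Equality is attained by matching as many points as possible from the leaves upward, and by touring in depth-first order. We also note that
\begin{equation}\label{podd}
\PP(X(e)\text{ odd})=\tfrac12\big(1-(1-2\mu_e)^n\big)\ge\tfrac12(1-e^{-2n\mu_e})\ge\tfrac25\min(1,n\mu_e).
\end{equation}

\begin{theorem}\label{trees}
On every finite weighted tree, for every $\mu$ and $n\ge2$, and with absolute constants,
\begin{align*}
\E M\ (n\text{ even}),\ \ \E\MST,\ \ \E\TSP,\ \ \E\MST'&=\Theta\Big(\sum_ew_e\min(1,n\mu_e)\Big),\\
\E M',\ \ \E\TSP'&=\Theta\Big(\sum_ew_e\min(n\mu_e,\sqrt{n\mu_e})\Big).
\end{align*}
\end{theorem}

\begin{proof}
By Theorem~\ref{main} it suffices to treat $\TSP$ and $M'$. The probability that $0<X(e)<n$ lies between $\frac12(1-(1-\mu_e)^{n-1})$ and $\min(1,n\mu_e)$. With \eqref{cuts}, this settles the tour.

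The integer variable $\Delta=R(e)-B(e)$ has $\E\Delta^2=v:=2n\mu_e(1-\mu_e)$ and $\E\Delta^4\le v+3v^2$. Hence $\E|\Delta|\le\min(v,\sqrt v)$. H\"older's inequality, used as in~\cite{CPS}, gives $\E|\Delta|\ge v/\sqrt{1+3v}$. Since $n\mu_e\le v\le2n\mu_e$, this settles $M'$.
\end{proof}

For uniform points on the leaves of $H(b,\delta,\lambda)$ the two sums are
\[
\sum_{k=1}^\delta\lambda^k\min(b^k,n)\qquad\text{and}\qquad\sum_{k=1}^\delta\lambda^k\min\big(n,\sqrt{nb^k}\big).
\]
For fixed $b$ and $\lambda$ the terms beyond level $\log_bn$ decay geometrically, and we recover Theorem~\ref{old}.

\section{Concentration inequalities}\label{sec:conc}

In this section $\alpha=1$ and $\mu$ has a finite first moment. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $|\cdot|_1$, $|\cdot|_2$ for norms of vectors. The letters $C$ and $c$ denote positive absolute constants.

For $a\in\mathbb R^m$ and $p\ge1$, put
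\[
K_p(a)=\max\Big\{\sum_i|a_i|u_i:\ u\in[0,1]^m,\ |u|_2^2\le p\Big\}.
\]
This norm is known to govern the tails of Rademacher sums~\cite{MS}. It is symmetric, and nondecreasing in $p$ and in each $|a_i|$. Directly from the definition,
\begin{equation}\label{K1}
K_p(a)\ge\max_i|a_i|,\qquad K_{2p}(a)\le\sqrt2K_p(a),\qquad K_p(a)\ge\min(1,\sqrt{p/m})\,|a|_1,
\end{equation}
\begin{equation}\label{K2}
\sum_i|a_i|u_i\le K_p(a)\big(1+|u|_2^2/p\big)^{1/2}\qquad\text{for all }u\in[0,1]^m.
\end{equation}
Let $\ell(x)$ be the vector of edge lengths of a minimum spanning tree of the points $x$.

\subsection{An upper bound in general metric spaces}

Controlling a functional by weights that depend on the configuration is Talagrand's method~\cite{Talagrand}. We need weights on both configurations, so we use Marton's coupling~\cite{Marton} (see also~\cite[Chapter 8]{BLM}), whose construction we include.

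\begin{lemma}\label{marton}
Let $Y$ have independent coordinates in Polish spaces, and let $f(Y)$ be integrable. Suppose that there are measurable weights $a_i\ge0$ with
\[
|f(y)-f(z)|\le\sum_{i:\,y_i\ne z_i}\big(a_i(y)+a_i(z)\big)\qquad\text{for all }y,z.
\]
Then $\|f-\E f\|_p\le28\,\|K_p(a(Y))\|_{2p}$ for $p\ge1$.
\end{lemma}

\begin{proof}
Let $A$ be an event of probability $\theta>0$, and let $Z$ have the law of $Y$ conditioned on $A$. Let $P_i$ be the law of $Y_i$, and let $q_i$ be the density, with respect to $P_i$, of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Generate the pairs $(Y_i,Z_i)$ in turn, each from a maximal coupling of $P_i$ and $q_iP_i$. Put $u_i=\PP(Y_i\ne Z_i\mid Y)$ and $v_i=\PP(Y_i\ne Z_i\mid Z)$.

The coordinates of $Y$ after the $i$-th are independent of the first $i$ pairs. Those of $Z$ depend on these pairs only through $Z_1,\dots,Z_i$. Hence $u_i=\E[(1-q_i(Y_i))_+\mid Y]$ and $v_i=(1-1/q_i(Z_i))_+$. Comparing second derivatives on each side of $q=1$ shows that
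\[
(1-q)_+^2+q(1-1/q)_+^2\le2(q\log q-q+1).
\]
By Jensen's inequality, then,
\[
\E|u|_2^2+\E|v|_2^2\le2\sum_i\E\log q_i(Z_i)=2\log(1/\theta).
\]

Put $\Lambda=\|K_p(a(Y))\|_{2p}$, which we may assume finite, and $s=\log(1/\theta)/p$. Both $K_p(a(Y))$ and $K_p(a(Z))$ have $L^2$ norm at most $\theta^{-1/(2p)}\Lambda$. Using \eqref{K2}, the Cauchy--Schwarz inequality and $1+2s\le4e^{s/2}$, we get
\[
|\E f(Z)-\E f(Y)|\le\E\sum_i\big(a_i(Y)u_i+a_i(Z)v_i\big)
\le2\sqrt{1+2s}\;\theta^{-1/(2p)}\Lambda\le4\Lambda\,\theta^{-3/(4p)}.
\]
Apply this to the events $\{f-\E f>t\}$ and $\{f-\E f<-t\}$. It gives $\PP(|f-\E f|>t)\le2(4\Lambda/t)^{4p/3}$. Integrating, with the trivial bound $1$ for $t\le4\Lambda$, yields $\E|f-\E f|^p\le7(4\Lambda)^p$.
\end{proof}

We will apply the lemma to an averaged form of the matching cost. Let $x=(x_1,\dots,x_N)$. For a set $S\subset[N]$ of even size, let $M(S)$ be the matching cost of $x_S=(x_i)_{i\in S}$. Let $F(x)$ be the average of $M(S)$ over all such $S$. For a set $J$ of edges on $[N]$, let $w(J)$ be its total length and $\partial J$ its set of vertices of odd degree.

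\begin{lemma}\label{toggle}
(i) For all even $S$ and all $J$, we have $|M(S\triangle\partial J)-M(S)|\le w(J)$.

(ii) Let $J$ be a forest on $[N]$ in which each component contains exactly one element of $I\subset[N]$. Then every even subset of $[N]$ has a unique representation $S\triangle\partial J'$ with $S\subset I$ even and $J'\subset J$. Consequently $|F(x)-F(x_I)|\le w(J)$.
\end{lemma}

\begin{proof}
(i) Add $J$ to an optimal matching of $S$. The vertices of odd degree in this multigraph form the set $S\triangle\partial J$, so they can be paired by edge-disjoint paths. The triangle inequality gives $M(S\triangle\partial J)\le M(S)+w(J)$. The other direction is symmetric.

(ii) A nonempty $J'\subset J$ has two leaves in the same component of $J$, so $\partial J'\not\subset I$. Since $\partial$ respects symmetric differences, the map $(S,J')\mapsto S\triangle\partial J'$ is injective. Its domain has $2^{|I|-1}2^{N-|I|}=2^{N-1}$ elements, so it is bijective. Now average (i).
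\end{proof}

\begin{lemma}\label{smooth}
Let $Y$ consist of $N\ge2$ independent points of law $\mu$. Let $L$ be $F$ or $\TSP$, or $\MST$ if $d$ is an ultrametric. Then $\|L(Y)-\E L(Y)\|_p\le C\|K_p(\ell(Y))\|_{2p}$ for $p\ge1$.
\end{lemma}

\begin{proof}
In each case $0\le L\le2\MST$, and $|L(x)-L(x_I)|\le2w(J)$ for $I,J$ as in Lemma~\ref{toggle}(ii). For $F$, both claims follow from that lemma. The tour length is monotone under adding points, and a tour of $x_I$ can be extended by walking around the trees of $J$. A spanning tree of $x_I$ can be extended by $J$ itself. In an ultrametric space $\MST$ is also monotone, by \eqref{kruskal}, since $\kappa(r)$ counts the occupied closed balls of radius $r$.

Root a minimum spanning tree of $x$ at the index $1$, breaking ties by a fixed rule. Let $a_i(x)$ be the length of the edge from $i$ to its parent, and let $a_1(x)$ be the length of the longest tree edge. By \eqref{K1}, $K_p(a(x))\le2K_p(\ell(x))$.

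Given $I\ne\emptyset$, let $J$ consist of the parent edges of the non-root vertices outside $I$. If $1\notin I$, add one tree edge from the component of $1$ to a vertex of $I$. Each component of $J$ then contains exactly one element of $I$, and $w(J)\le\sum_{i\notin I}a_i(x)$. Taking $I=\{i:x_i=y_i\}$, we obtain
\[
|L(x)-L(y)|\le2\sum_{i\notin I}\big(a_i(x)+a_i(y)\big).
\]
For $I=\emptyset$ this follows from $0\le L\le2\MST$. Now apply Lemma~\ref{marton}.
\end{proof}

To pass from $F$ to $M$, we view the sample as a random half of a larger one. Let $n$ be even, and fix $2n$ points $V$. Let $S$ be a uniform $n$-subset of $[2n]$, and let $U$ be a uniform even subset.

Call the $n$ pairs of a minimum matching of $V$ {\em blocks}. For an even set, record the parities of its intersections with the blocks as a vector $\eta\in\{\pm1\}^n$. The vector $\eta(U)$ is uniform on the group $\Gamma$ of vectors with product $1$. Suppose that $\eta\in\Gamma$ has $2m$ even blocks. Then $2^{n-2m}\binom{2m}m$ sets of size $n$ produce it. So the density of $\eta(S)$ with respect to $\eta(U)$ is $\rho=\gamma_m/(2\gamma_n)$, where $\gamma_k=4^{-k}\binom{2k}k$. The sequence $\gamma_k$ decreases, $\gamma_m\le(2m+1)^{-1/2}$, and $\gamma_n\ge(4n)^{-1/2}$. Hence
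\begin{equation}\label{density}
\frac12\le\rho\le\sqrt{\frac n{2m+1}}.
\end{equation}

\begin{lemma}\label{slice}
For fixed $V$ and $p\ge1$, we have $\|M(S)-F(V)\|_p\le CK_p(\ell(V))$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(V)$ and $F=F(V)$. Apply Lemma~\ref{toggle}(ii) to the minimum spanning tree, with $|I|=1$. It shows that $U=\partial J'$, where $J'$ contains each tree edge independently with probability $1/2$. By Lemma~\ref{toggle}(i), every even set has matching cost at most $|\ell|_1$. By Lemma~\ref{toggle}(i) and Lemma~\ref{marton} with constant weights,
\begin{equation}\label{uniform}
\|M(U)-F\|_p\le CK_p(\ell).
\end{equation}

Let $\mathcal G$ be the event that $S$ has $2m\ge n/4$ even blocks. Exactly $m$ of these blocks are full and $m$ are empty. On $\mathcal G$, draw $Q$ from the law $\mathrm{Binomial}(2m,1/2)$. Fill $Q-m$ uniformly chosen empty blocks if $Q\ge m$, and empty $m-Q$ uniformly chosen full blocks otherwise. Given $\eta$, the resulting set $U'$ has the same law as $U$.

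Given $S$, a block is changed with probability at most $\E|Q-m|/(2m)\le1/(2\sqrt{2m})\le n^{-1/2}$. The blocks have total length at most $|\ell|_1$. Hence, on $\mathcal G$,
\[
\big|M(S)-\E[M(U')\mid S]\big|\le|\ell|_1/\sqrt n\le\sqrt2K_p(\ell).
\]
Also $\rho\le2$ on $\mathcal G$. Jensen's inequality and \eqref{uniform} give
\[
\|(M(S)-F)\mathbf 1_{\mathcal G}\|_p\le\sqrt2K_p(\ell)+2\|M(U)-F\|_p\le CK_p(\ell).
\]

For the complement we use $\sqrt y\,e^{-y/16}\le2$, valid for $y>0$. Under $U$, the number of even blocks is $\mathrm{Binomial}(n,1/2)$ conditioned to be even. By \eqref{density} and Hoeffding's inequality, $\PP(\mathcal G^c)\le2\sqrt n\,e^{-n/8}\le4e^{-n/16}$. Therefore, by \eqref{K1},
\[
\|(M(S)-F)\mathbf 1_{\mathcal G^c}\|_p\le4e^{-n/(16p)}|\ell|_1\le8\min(1,\sqrt{p/n})\,|\ell|_1\le CK_p(\ell).
\]
\end{proof}

\begin{theorem}\label{conc}
Let $\alpha=1$, and let $\mu$ have a finite first moment. Let $L$ be $M$ (with $n$ even) or $\TSP$, or $\MST$ if $d$ is an ultrametric. Then, for $p\ge1$,
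\[
\|L-\E L\|_p\le C\,\|K_p(\ell(X))\|_{2p}.
\]
\end{theorem}

\begin{proof}
After Lemma~\ref{smooth}, only $M$ remains. Let $V$ be the union of two independent samples $X'$ and $X''$ of size $n$, so that $V_S$ has the law of $X$. Lemmas~\ref{slice} and~\ref{smooth} give
\[
\|M-\E M\|_p\le2\|M(S)-\E F(V)\|_p\le C\|K_p(\ell(V))\|_{2p}.
\]
Join the minimum spanning trees of $X'$ and $X''$ by an edge. Comparing sorted edge lengths, we find
\[
K_p(\ell(V))\le K_p(\ell(X'))+K_p(\ell(X''))+d(X_1'',\{X_2',\dots,X_n'\}).
\]
The last term has the law of $d(X_1,\{X_2,\dots,X_n\})$, which is at most $\max_i\ell_i(X)\le K_p(\ell(X))$. Thus $\|K_p(\ell(V))\|_{2p}\le3\|K_p(\ell(X))\|_{2p}$.
\end{proof}

\subsection{The case of trees}

We return to the notation of Section~\ref{sec:trees} and prove a lower bound.

\begin{proposition}\label{lower}
On every finite weighted tree, for every $\mu$, even $n$ and $p\ge2$,
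\[
\|M-\E M\|_p\ge c\,K_p\big((w_e\min(1,n\mu_e)^2)_e\big).
\]
\end{proposition}

\begin{proof}
By \eqref{K1} we may assume that $p$ is an even integer. Take $V$ and $S$ as in the last proof, and condition on $V$. Let $A_e\subset[2n]$ index the points on the light side of $e$, and put $\chi_e=(-1)^{|S\cap A_e|}$. By \eqref{cuts}, $M(S)=\frac12\sum_ew_e(1-\chi_e)$.

If $|A_e|$ is odd, replacing $S$ by its complement preserves $\eta$ and changes the sign of $\chi_e$. So $\E[\chi_e\mid\eta]=0$. If $|A_e|$ is even, then \eqref{cuts} shows that no block crosses $e$, and so $\chi_e$ is a character of $\Gamma$. This character is nontrivial exactly when $e$ belongs to
\[
E_V=\{e:\ |A_e|\text{ is even and }0<|A_e|<2n\}.
\]
Thus $\E[M(S)\mid\eta]$ is a constant minus $Z/2$, where $Z=\sum_{e\in E_V}w_e\chi_e$.

Under the uniform law on $\Gamma$ the variable $Z$ has mean zero, so $\|Z\|_p\le2\|Z-t\|_p$ for every constant $t$. Jensen's inequality and the bound $\rho\ge1/2$ now give
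\[
\E\big[|M(S)-\E M|^p\mid V\big]\ge\tfrac12\,4^{-p}\,\E_\Gamma Z^p.
\]
A product of characters has mean $0$ or $1$, and it has mean $1$ if every factor occurs an even number of times. Expanding the power, we get $\E_\Gamma Z^p\ge\E\widetilde Z^p$, where $\widetilde Z=\sum_{e\in E_V}w_e\varepsilon_e$ with independent uniform signs $\varepsilon_e$.

The bound $\|\widetilde Z\|_p\ge K_p(w\mathbf 1_{E_V})/3$ is standard. Indeed, let $u$ attain the maximum in the definition of $K_p$, and put $\Pi=\prod_e(1+u_e\varepsilon_e)\ge0$. Then $\E\Pi=1$ and $\E\Pi^2\le\exp(p)$, so $\|\Pi\|_{p/(p-1)}\le\|\Pi\|_2^{2/p}\le3$. Since $\E[\widetilde Z\Pi]=\sum_{e\in E_V}w_eu_e$, H\"older's inequality gives the bound.

Averaging over $V$ and using the convexity of $K_p$, we obtain
\[
\|M-\E M\|_p\ge c\,K_p\big((w_e\,\PP(e\in E_V))_e\big).
\]
Finally, $e\in E_V$ whenever $X'(e)$ and $X''(e)$ are both odd, because $n$ is even. By \eqref{podd} this has probability at least $\frac4{25}\min(1,n\mu_e)^2$.
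\end{proof}

\begin{theorem}\label{hstconc}
Choose $n\ge2$ points uniformly from the leaves of $H(b,\delta,\lambda)$. Put $h=\min(\delta,\lceil\log_bn\rceil)$ and
\[
\sigma(p)=\sum_{1\le k\le h,\ b^k\le p}(b\lambda)^k+\Big(p\sum_{1\le k\le h,\ b^k>p}(b\lambda^2)^k\Big)^{1/2}.
\]
For even $n$ and all $p\ge2$,
\[
\|M-\E M\|_p=\Theta(\sigma(p)),
\]
with constants depending only on $b$ and $\lambda$. The upper bound also holds for $\TSP$ and $\MST$, for every $n\ge2$.
\end{theorem}

\begin{proof}
Let $w$ list the edge weights of the first $h$ levels. Split it into the part $w'$ with $b^k\le p$ and the remainder $w''$, so that $\sigma(p)=|w'|_1+\sqrt p\,|w''|_2\ge K_p(w)$. The vector $w'$ has at most $2p$ entries, so $|w'|_1\le\sqrt2K_p(w)$. If $w''$ is nonempty, then $u=\sqrt p\,w''/|w''|_2$ has entries at most $1$, so $\sqrt p\,|w''|_2\le K_p(w)$. Thus $\sigma(p)=\Theta(K_p(w))$.

Edges in the first $h$ levels have $n\mu_e\ge1/b$. The lower bound therefore follows from Proposition~\ref{lower}.

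Leaves with a common ancestor at level $k-1$ are within distance $2\lambda^k/(1-\lambda)$. So for $b^{k-1}\le i<b^k$, the $i$-th longest edge of the minimum spanning tree has at most this length. Fewer than $b^h$ of its edges have positive length. Hence $K_p(\ell(X))\le2K_p(w)/(1-\lambda)$ for every sample. The leaf metric is an ultrametric, so Theorem~\ref{conc} gives the upper bound for all three functionals.
\end{proof}

By Markov's inequality, deviations exceeding a suitable multiple of $\sigma(p)$ have probability at most $e^{-p}$.

For a comparison with~\cite{CPS}, take $\lambda=1/2$, $b=2^D$ and $\delta\ge\log_bn$. The inequalities there confine $M$ to a window of order $\log n$ when $D=1$, and of order $n^{1/2-1/(2D)}$ when $D\ge2$. Theorem~\ref{hstconc} shows that, for even $n$, the standard deviation of $M$ has order
\begin{itemize}
\item $1$ if $D=1$;
\item $\sqrt{\log n}$ if $D=2$;
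\item $n^{1/2-1/D}$ if $D\ge3$.
\end{itemize}

\section{Conclusion}\label{sec:end}

On balanced HSTs, the results of~\cite{ACS,CPS} sort the six problems into two groups with comparable expected costs. We have shown that the same grouping holds for i.i.d.\ points in every Polish metric space and for every fixed power of the distance, with $n$ even for the matching.

Three questions remain. The best constant in Theorem~\ref{matching} lies between $4$ and $2+2\sqrt6$, and we do not know its value. For $\alpha>1$ we have no deterministic expression like $\Phi$ for the common order of the costs. Finally, our lower bound on fluctuations concerns only matchings on trees, and it would be interesting to know in which other spaces Theorem~\ref{conc} is sharp.

\end{document}
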